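\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\FJ}{FJ}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\even}{even}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\title{A short proof of the degree bound for representations on the Fritz John variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider real polynomials $f,g_1,\dots,g_m$ in $n$ variables, of degree at most $d$, with $f\ge0$ wherever all $g_j\ge0$.
Suppose that $f$ takes finitely many values on the critical set of the constraints.
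Mai [arXiv:2205.11797 (2022)] showed that $f$ then agrees on the Fritz John variety with an element of the preordering whose degree is bounded by a tower of five exponentials.
That proof rests on the effective Positivstellensatz of Lombardi, Perrucci, and Roy.
We give a short proof that assumes no Positivstellensatz and lowers the tower to three exponentials.
We also recover the rate of finite convergence of the associated semidefinite relaxations.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Degree bounds for Krivine--Stengle certificates.}
Building on Artin's solution of Hilbert's 17th problem \cite{artin}, Krivine \cite{krivine} and Stengle \cite{stengle} proved that a system $g_1\ge0,\dots,g_m\ge0$ has no real solution exactly when $-1$ lies in the preordering generated by the $g_j$.
Lombardi, Perrucci, and Roy \cite{lpr} bound the degree of this certificate by a tower of five exponentials.
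Their memoir of about 125 pages translates a whole elimination procedure into algebraic identities, including the intermediate value theorem and the fundamental theorem of algebra.
It is still the source of uniform bounds in recent work \cite{zhaogan}, and we know of no other proof of an elementary bound.

\paragraph{Representations based on optimality conditions.}
Nie, Demmel, and Sturmfels \cite{nds} represent non-negative polynomials without denominators on the gradient variety, and Demmel, Nie, and Powers \cite{dnp} do so on the Karush--Kuhn--Tucker variety.
Mai treats the Fritz John variety in \cite{mai-exact}.
The main theorem of \cite{mai} bounds the degree of this last representation in terms of $n$, $m$, and $d$.
Its proof takes from \cite{mai-exact} that $f$ is constant on each connected component of the variety, applies \cite{lpr} to each infeasible level set, and glues the certificates by interpolation.
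Mai and Magron \cite{maimagron} follow the same route and raise the question of better bounds.

Some effective Positivstellensatz is unavoidable here.
If the system is infeasible, we may take $f=-1$ and set the multipliers equal to $(1,0,\dots,0)$.
The theorem then returns a Krivine--Stengle certificate of bounded degree.
So the difficulty lies in the part that \cite{mai} quotes from \cite{lpr}.

\paragraph{Contribution.}
We prove \cite[Theorem 1]{mai} in full, including the effective Positivstellensatz that it contains.
Our bound is triply exponential, and our representation does not involve the multipliers (Theorem \ref{theo:main}).
We quote only Sard's theorem, Milnor's bound on the number of components of a variety, and Koll\'ar's \L ojasiewicz inequality.
None of these concerns sums of squares.

The idea is to count eigenvalues instead of constructing identities.
Suppose that no certificate of degree $D$ exists, and take a separating linear functional.
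The signature of its localizing matrices, divided by the number of monomials of degree at most $D$, assigns a number to each symmetric polynomial matrix.
A polynomial congruence changes this number by only $O(1/D)$.
Two lemmas on residue forms then show, by induction on $n$, that these numbers almost satisfy every linear relation that holds among signs of polynomials.
Infeasibility is such a relation, and it gives a contradiction once $D$ is large.
The representation of $f$ follows from Sard's theorem and a single certificate.

\paragraph{Origin of the ingredients.}
Induction on the variables goes back to \cite{artin}, and Hermite's form and Thom's lemma are also used in \cite{lpr}.
Eigenvalue counts for a separating functional give degree bounds on curves and surfaces in \cite{bsv,bssv}; our normalization is the usual F\o lner argument.
Lemma \ref{lem:recip} is an explicit case of the reciprocity law of Milnor and Scharlau \cite{milnorK,scharlau}.
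Identity \eqref{eq:taylor} is one of Lombardi's mixed Taylor formulas (see \cite{alonso}), and the matrices $J_i$ that follow it come from the standard representation of Clifford algebras.
Lemma \ref{lem:signs} can be read as a quantitative form of Pfister's local--global principle \cite{pfister}.
The use of the Lagrangian and of interpolation in Section \ref{sec:main} follows \cite{dnp,mai}.

\paragraph{Organization.}
Section \ref{sec:preli} fixes notation and introduces approximate signatures and residue forms.
Section \ref{sec:pos} derives the effective Positivstellensatz.
Section \ref{sec:main} proves the main theorem, and Section \ref{sec:rate} applies it to polynomial optimization.

\section{Preliminaries}\label{sec:preli}
Here we collect the notation, the quoted results, and the linear algebra used later.

\subsection{Preorderings and Fritz John conditions}
Let $x=(x_1,\dots,x_n)$, with $n\ge1$ unless stated otherwise.
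We write $\R_r[x]$ for the polynomials of total degree at most $r$, and $\Sigma_r^2[x]$ for the sums of their squares.
For $g=(g_1,\dots,g_m)$, put $g^\alpha:=\prod_j g_j^{\alpha_j}$ and
\begin{align*}
S(g)&:=\{x\in\R^n\,:\,g_1(x)\ge0,\dots,g_m(x)\ge0\}\,,\\
P_r(g)[x]&:=\Big\{\sum_{\alpha\in\{0,1\}^m}\sigma_\alpha g^\alpha\,:\,\sigma_\alpha\in\Sigma_r^2[x]\,,\ \deg(\sigma_\alpha g^\alpha)\le2r\Big\}\,,\\
C(g)&:=\Big\{x\in\R^n\,:\,\rank\begin{bmatrix}\nabla g_1(x)\ \cdots\ \nabla g_m(x)\\ \diag(g(x))\end{bmatrix}<m\Big\}\,.
\end{align*}
The real zero set of a tuple $h$ is $V(h)$.
With multipliers $\bar\lambda=(\lambda_0,\dots,\lambda_m)$, the Fritz John variety is $V(h_{\FJ})\subset\R^{n+m+1}$, where
\[
h_{\FJ}:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,.
\]
The bounds of \cite{mai} are expressed through
\[
b(n,d,s):=2^{2^{\left(2^{\max\{2,d\}^{4^n}}+s^{2^n}\max\{2,d\}^{16^n\bit(d)}\right)}},\qquad c(n,d,s):=d(2d-1)^{n+s-1}\,,
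\]
where $\bit(d)$ is the binary length of $d$. Ours are expressed through
\[
K(n,d):=2^{d^{5^n}},\qquad B(n,d,m):=2^{(3m(2d)^n)^{6^n}}\,.
\]
To compare them, note that for all $s$,
\begin{equation}\label{eq:compare}
B(n,d,m)^2\le b(k,e,s)\quad\text{if } k,e\ge2,\ n\le k+1,\ m\le k,\ d\le3e\,.
\end{equation}
Indeed, $\log_2\log_2$ of the left side is at most
$1+6^n(m+1+nd)\le 6^{k+1}(k+1)\,4e\le e^{4k+6}\le e^{4^k}$.

\subsection{Three quoted results}
\begin{lemma}[Sard \cite{sard}]\label{lem:sard}
The critical values of a smooth function $\R^k\to\R$ form a set of measure zero.
\end{lemma}
\begin{lemma}[Milnor {\cite[Theorem 2]{milnor}}]\label{lem:milnor}
A subset of $\R^k$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{k-1}$ connected components.
\end{lemma}
\begin{lemma}[Koll\'ar {\cite[Theorem 4(2)]{kollar}}]\label{lem:kollar}
Let $\Phi$ be the maximum of finitely many elements of $\R_d[x]$.
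If $\Phi(x)>0$ for all large $\|x\|$, then there is $\gamma>0$ such that $\Phi(x)\ge\gamma\|x\|^{-(2d)^n}$ for all large $\|x\|$.
\end{lemma}
Koll\'ar obtains the smaller exponent $\max_j\binom{n-1}{j}d^n$ in place of $(2d)^n$.

\subsection{Approximate signatures}
The signature of a real quadratic form, written $\sign$, is the number of its positive eigenvalues minus the number of its negative ones.
The degree of a polynomial matrix is the largest total degree of an entry.
A square polynomial matrix is \emph{nonsingular} if its determinant is not the zero polynomial.
We regard polynomials as $1\times1$ matrices.

An \emph{approximate signature} on $\R[x]$ is a real-valued function $\mu$ on the symmetric matrices over $\R[x]$, of all sizes, such that
\[
\mu(H\oplus H')=\mu(H)+\mu(H')\,,\qquad \mu(-H)=-\mu(H)\,,
\]
and such that, for $H$ of size $r$ and every nonsingular $r\times r$ matrix $Q$ over $\R[x]$,
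\begin{equation}\label{eq:cost}
|\mu(Q^\top HQ)-\mu(H)|\le r\deg Q\,.
\end{equation}
Constant congruences preserve $\mu$, so $\mu(H)=\sign(H)\mu(1)$ for constant $H$.
For any $\chi\in\R[x]$, the function $H\mapsto\mu(\chi H)$ is again an approximate signature.
The notion is also preserved by restriction to fewer variables and by invertible linear changes of variables.

Localizing matrices supply the example we need:
\begin{lemma}\label{lem:moment}
Let $L:\R[x]\to\R$ be linear, let $D\ge1$, and put $N_D:=\dim\R_D[x]$.
For $H$ symmetric of size $r$, let $s_D(H)$ be the signature of $v\mapsto L(v^\top Hv)$ on $\R_D[x]^r$.
Then $\mu:=\frac{D}{4nN_D}\,s_D$ is an approximate signature.
\end{lemma}
\begin{proof}
Only \eqref{eq:cost} needs proof. Put $e:=\deg Q$.
Since $v\mapsto Qv$ is injective, $s_D(H)$ and $s_D(Q^\top HQ)$ are the signatures of the restrictions of one form on $\R_{D+e}[x]^r$ to two subspaces of dimension $rN_D$.
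Restriction changes a signature by at most the codimension.
Moreover, $N_{D+e}/N_D=\prod_{i=1}^n\big(1+\frac e{D+i}\big)\le\exp(ne/D)$.
Hence the two signatures differ by at most
\[
2rN_D\min\{1,\exp(ne/D)-1\}\le 4rN_D\,ne/D\,.\qedhere
\]
\end{proof}

We also need Jacobi's diagonalization:
\begin{lemma}\label{lem:diag}
Let $H$ be a nonsingular symmetric matrix of size $k$ and degree at most $e$.
Then $Q^\top HQ$ is diagonal for some nonsingular $Q$ of degree at most $(k-1)e$.
\end{lemma}
\begin{proof}
By a constant congruence, make $H$ diagonal at a point where it is invertible.
Then no leading principal minor is the zero polynomial.
Take as the $j$th column of $Q$ the last column of the adjugate of the leading $j\times j$ block, padded with zeros.
Then $Q$ is nonsingular and upper triangular, and $HQ$ is lower triangular.
So $Q^\top HQ$ is both lower triangular and symmetric.
\end{proof}

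\subsection{Residue forms}
Write $x=(y,t)$ with $t=x_n$, and let $z$ be a new variable.
For $p\in\R[x]$, we abbreviate $p(y,z)$ to $p(z)$, and $p^{(j)}$ is the $j$th derivative in the last variable.
Call $p$ \emph{monic} if the coefficient of $t^k$ is $1$, where $k$ is the \emph{total} degree of $p$.
The factors of a monic polynomial are monic up to constants, and reduction modulo a monic $p(z)$ does not raise total degrees.

Let $\res$ denote the coefficient of $z^{-1}$ in an expansion in descending powers of $z$.
For $p$ monic of degree $k\ge1$ and $a\in\R[x,z]$, the polynomial $\res(a/p(z))$ is the coefficient of $z^{k-1}$ in the remainder of $a$ modulo $p(z)$. Thus
\[
R_p(a):=\Big(\res\frac{a\,z^{i+j}}{p(z)}\Big)_{0\le i,j<k}
\]
is a symmetric matrix over $\R[x]$ of degree at most $\deg a+k-1$.

Fix a real point $x$ at which the complex roots $\xi$ of $p(z)$ are simple and are not roots of $a$.
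There $R_p(a)$ is the matrix of the form $v\mapsto\sum_\xi a(\xi)v(\xi)^2/p'(\xi)$ on $\R_{k-1}[z]$.
This form is nondegenerate, and each pair of conjugate roots contributes signature zero.
We obtain Hermite's formula
\begin{equation}\label{eq:hermite}
\sign R_p(a)=\sum_{\xi\in\R,\ p(\xi)=0}\sgn\big(a(\xi)p'(\xi)\big)\,.
\end{equation}

In the next two lemmas, $\mu$ is any approximate signature on $\R[x]$.
The first imitates the fact that the sign of $f(t)$ is determined by its values at infinity and its jumps.
Put $\even(f):=1$ if $\deg f$ is even, and $\even(f):=0$ otherwise.

\begin{lemma}\label{lem:recip}
Let $f$ be monic and squarefree of degree $k\ge0$. With $p$ running over its monic irreducible factors,
\[
\Big|\mu(f)-\even(f)\mu(1)-\sum_{p}\mu\Big(R_p\Big((t-z)\frac{f(z)}{p(z)}\Big)\Big)\Big|\le2k(k+1)\,.
\]
\end{lemma}
\begin{proof}
Put $F:=(z-t)f(z)$, and consider the bilinear form $\res(uv/F)$ on the polynomials of degree at most $k$ in $z$ over $\R(x)$.
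We compute it in two bases.

By partial fractions, $f(z)$ and the polynomials $z^jF/p(z)$ with $0\le j<\deg p$ form a basis.
Elements attached to different factors of $F$ are orthogonal, since $F$ divides their product.
The Gram matrix is therefore
\[
f\oplus\bigoplus_pR_p\big((z-t)f(z)/p(z)\big)\,.
\]

Next expand $\psi:=(F/z^{k+1})^{1/2}=1+\sum_{j\ge1}\psi_jz^{-j}$, where $\psi_j\in\R_j[x]$.
The polynomial parts $v_i$ of $z^i\psi$, for $0\le i\le k$, form a second basis.
From $v_i/\psi=z^i+O(z^{-1})$ we get $v_iv_j/F=z^{i+j-k-1}+O(z^{-2})$.
So the Gram matrix has ones on the antidiagonal and zeros elsewhere, and its signature is $\even(f)$.

Both bases consist of polynomials of total degree at most $k$.
Compare each with the basis $1,z,\dots,z^k$ by \eqref{eq:cost}.
\end{proof}

The second lemma separates the variables in the factor $t-z$.
It imitates Thom's lemma, by which the signs of $p$ and its derivatives at $t$ and at a root $z$ determine the sign of $t-z$.

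\begin{lemma}\label{lem:sep}
Let $p$ be monic of degree $k\ge1$, and put
\[
\pi:=\big(p(t),p'(t),\dots,p^{(k-1)}(t),\ p'(z),\dots,p^{(k-1)}(z)\big)\,.
\]
There are numbers $\gamma_\alpha\in[-1,1]$, for $\alpha\in\{0,1\}^{2k-1}$, such that for all $a\in\R[x,z]$,
\[
\Big|\mu\big(R_p((t-z)a)\big)-\sum_\alpha\gamma_\alpha\,\mu\big(R_p(\pi^\alpha a)\big)\Big|\le2k^24^k\,.
\]
\end{lemma}
\begin{proof}
Fix $\tau=(\varepsilon_0,\dots,\varepsilon_{k-1},\eta_1,\dots,\eta_{k-1})\in\{\pm1\}^{2k-1}$, and set $\eta_0:=-\varepsilon_0$ and $\varepsilon_k=\eta_k:=1$.
Let $l$ be the largest index with $\varepsilon_l\ne\eta_l$. Put
\[
\delta:=\varepsilon_l\varepsilon_{l+1}\,,\quad\omega:=\delta(z-t)\,,\quad T_j:=\varepsilon_jp^{(j)}(t)\,,\quad Z_j:=\eta_jp^{(j)}(z)\,.
\]

\emph{Step 1: an identity.}
The functions $\phi_j(s):=\varepsilon_jp^{(j)}(z+s(t-z))$ satisfy $\phi_j'=\pm\omega\phi_{j+1}$, with the minus sign when $j=l$.
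Hence $T_l+Z_l+\omega\int_0^1\phi_{l+1}=0$.
For $l<j<k$ we have, according to the sign,
\[
\phi_j(s)=Z_j+\omega\int_0^s\phi_{j+1}\qquad\text{or}\qquad\phi_j(s)=T_j+\omega\int_s^1\phi_{j+1}\,.
\]
Finally $\phi_k=T_k=Z_k=k!$. Successive substitution gives
\begin{equation}\label{eq:taylor}
T_l+Z_l+\sum_{j=l+1}^k\kappa_j\,\omega^{j-l}U_j=0\,,\qquad \kappa_j>0\,,\quad U_j\in\{T_j,Z_j\}\,.
\end{equation}
Every term has degree at most $k$.

\emph{Step 2: a matrix on which $\mu$ is small.}
Let
\[
u:=(\omega,T_0,\dots,T_{k-1},Z_1,\dots,Z_{k-1})\,,\quad
\mathcal A:=\R[x,z,\zeta_1,\dots,\zeta_{2k}]/(p(z),\ \zeta_i^2-u_i)\,.
\]
The algebra $\mathcal A$ is free of rank $r:=k4^k$ over $\R[x]$, with basis $z^j\zeta^\beta$ for $0\le j<k$ and $\beta\in\{0,1\}^{2k}$.
Define $\ell:\mathcal A\to\R[x]$ by $\ell(\sum_\beta v_\beta\zeta^\beta):=\res(av_0/p(z))$.
The bilinear form $\ell(vv')$ has Gram matrix
\[
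G:=\bigoplus_\beta R_p(u^\beta a)\,.
\]
Since $Z_0=0$ in $\mathcal A$, each term of \eqref{eq:taylor} is the square of a real multiple of a monomial $\zeta^\nu$ with $\deg u^\nu\le k$.
Let $M_0,\dots,M_s$ be the matrices of multiplication by these square roots, with $M_0$ belonging to $T_l$.
They have degree at most $2k$, because $\zeta^\nu\zeta^\beta=u^{\nu'}\zeta^{\beta'}$ with $\nu'\le\nu$ and $\beta'\in\{0,1\}^{2k}$.
They commute and satisfy
\[
M_i^\top G=GM_i\,,\qquad M_0^2=T_lI\,,\qquad M_1^2+\dots+M_s^2=-T_lI\,.
\]
Define
\[
J_1:=M_1\,,\qquad J_i:=\begin{bmatrix}J_{i-1}&I\otimes M_i\\ I\otimes M_i&-J_{i-1}\end{bmatrix}\,.
\]
By induction, $J_i^\top(I\otimes G)=(I\otimes G)J_i$ and $J_i^2=I\otimes(M_1^2+\dots+M_i^2)$. Therefore
\[
M_0^\top GM_0=T_lG\,,\qquad J_s^\top(I\otimes G)J_s=I\otimes(-T_lG)\,.
\]
Both $M_0$ and $J_s$ are nonsingular, as $T_l\in\R[x]\setminus\{0\}$.
Apply \eqref{eq:cost} to both congruences, and divide the second estimate by the number of copies of $G$.
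This gives $|\mu(G)\pm\mu(T_lG)|\le2kr$ for both signs, so $|\mu(G)|\le2kr=2k^24^k$.

\emph{Step 3: averaging.}
By additivity,
\[
\delta\mu(G)=\sum_\alpha\delta\tau^\alpha\mu\big(R_p(\pi^\alpha a)\big)-\sum_\alpha\tau^\alpha\mu\big(R_p((t-z)\pi^\alpha a)\big)\,.
\]
Average over all $\tau$.
In the second sum only $\alpha=0$ survives.
The lemma follows with $\gamma_\alpha$ equal to the average of $\delta\tau^\alpha$.
\end{proof}

\section{Explicit degree bound for the Krivine--Stengle certificate}\label{sec:pos}
In this section we obtain the effective Positivstellensatz from the two lemmas on residue forms.

\subsection{Linear relations among signs}
\begin{lemma}\label{lem:signs}
Let $n\ge0$ and $d\ge2$.
Let finitely many nonzero $f_i\in\R_d[x]$ and numbers $c_i\in\R$ satisfy $\sum_ic_i\sgn f_i=0$ on a dense subset of $\R^n$.
Then every approximate signature $\mu$ on $\R[x]$ satisfies
\[
\Big|\sum_ic_i\mu(f_i)\Big|\le K(n,d)\sum_i|c_i|\,.
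\]
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ the left side is zero.

Let $n\ge1$.
After a generic linear change of variables, each $f_i$ is a constant times a monic polynomial.
We move the sign of the constant into $c_i$ and delete square factors, which changes $\mu(f_i)$ by at most $d$.
So, up to this error, the $f_i$ are monic and squarefree.
By continuity, the relation among their signs holds wherever no $f_i$ vanishes.
Adding its instances for $t\to+\infty$ and $t\to-\infty$ gives $\sum_ic_i\even(f_i)=0$.

Apply Lemma \ref{lem:recip} to each $f_i$, and then Lemma \ref{lem:sep} to each of its at most $d$ irreducible factors.
The terms in $\mu(1)$ cancel.
Up to a total error of $(4d^2+2d^34^d)\sum_i|c_i|$, the sum to be estimated becomes
\begin{equation}\label{eq:expand}
\sum_p\sum_\alpha\gamma_{p,\alpha}\sum_{i\,:\,p\mid f_i}c_i\,\mu\Big(R_p\Big(\pi_p^\alpha\,\frac{f_i(z)}{p(z)}\Big)\Big)\,.
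\end{equation}

Fix $p$ and $\alpha$, and split $\pi_p^\alpha=\chi(t)\psi(z)$ into its factors in $t$ and in $z$.
The matrices in the inner sum are $\chi H_i$, where
\[
H_i:=R_p\big(\psi(z)f_i(z)/p(z)\big)
\]
has entries in $\R[y]$.
Its size is $k:=\deg p\le d$, and its degree is at most $\binom k2+d-1\le d^2$.

Take $y$ outside the zeros of finitely many nonzero resultants.
Then the distinct irreducible factors of the $f_i$ have simple and pairwise distinct roots, and $p$ has no root in common with $\psi$.
So the $H_i$ are nonsingular, and \eqref{eq:hermite} gives
\[
\sum_{i\,:\,p\mid f_i}c_i\sign H_i(y)=\sum_{\xi\in\R,\ p(\xi)=0}\sgn\psi(\xi)\sum_{i\,:\,p\mid f_i}c_i\sgn f_i'(\xi)=0\,.
\]
The last equality holds because the inner sum is half the jump at $\xi$ of the function $t\mapsto\sum_ic_i\sgn f_i(y,t)$, which vanishes outside a finite set.

Diagonalize each $H_i$ by Lemma \ref{lem:diag}.
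This changes $\mu(\chi H_i)$ by at most $d^4$ and yields at most $d$ nonzero diagonal entries, of degree at most $2d^3\le d^4$.
The last display is a linear relation among the signs of these entries on a dense subset of $\R^{n-1}$.
Apply the induction hypothesis to the approximate signature $H\mapsto\mu(\chi H)$ on $\R[y]$.
With $K':=K(n-1,d^4)$, it bounds the absolute value of the inner sum in \eqref{eq:expand} by $(d^4+dK')\sum_{i:\,p\mid f_i}|c_i|$.

There are at most $4^d$ indices $\alpha$ for each $p$, and each $i$ occurs for at most $d$ factors $p$.
So the required inequality holds with the constant
\[
4d^2+2d^34^d+d\,4^d(d^4+dK')\le2d^54^dK'\le2^{7d}K'\le K'^2\le K(n,d)\,,
\]
where we used $7d\le d^4$.
\end{proof}

\subsection{The case of strict inequalities}
\begin{lemma}\label{lem:strict}
Let $G_1,\dots,G_m\in\R[x]$ be nonzero and nowhere simultaneously positive.
Let $E\ge\max\{2,\sum_j\deg G_j\}$ be an integer and put $D:=5nK(n,E)$.
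Then $\sum_{\alpha\in\{0,1\}^m}\sigma_\alpha G^\alpha=0$ for some $\sigma_\alpha\in\Sigma^2_D[x]$, not all zero.
\end{lemma}
\begin{proof}
The polynomials $G^\alpha v^2$, with $v$ in a unit sphere of $\R_D[x]$, form a compact subset of a finite-dimensional space.
If the claim fails, its convex hull misses $0$, so some linear functional $L$ on $\R[x]$ is positive on it.
The approximate signature of Lemma \ref{lem:moment} then has $\mu(G^\alpha)=D/(4n)>K(n,E)$ for every $\alpha$.
But
\[
\sum_\alpha\sgn G^\alpha=\prod_j(1+\sgn G_j)=0
\]
wherever no $G_j$ vanishes. This contradicts Lemma \ref{lem:signs}.
\end{proof}

\subsection{The case of non-strict inequalities}
We now relax the constraints slightly and apply Lemma \ref{lem:strict}.
Small displacements of $x$ then remove the common zeros of the $\sigma_\alpha$.

\begin{theorem}\label{theo:pos}
Let $m,d\ge1$ and $g_1,\dots,g_m\in\R_d[x]$. If $S(g)=\emptyset$, then $-1\in P_{B(n,d,m)}(g)[x]$.
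\end{theorem}
\begin{proof}
Write $P_r:=P_r(g)[x]$, and put $\theta:=1+\|x\|^2$, $N:=(2d)^n$, $E:=3mN$, and $D:=5nK(n,E)\ge E$.
The function $\max_j(-g_j)$ is positive everywhere.
By Lemma \ref{lem:kollar} and compactness, there is $\kappa>0$ with $\kappa\theta^N\max_j(-g_j)\ge1$ on $\R^n$.
So Lemma \ref{lem:strict} applies to the nonzero polynomials $G_j:=1+\kappa\theta^Ng_j$.
It gives an identity
\[
\sum_ia_iv_i^2=0\,,\qquad a_i,v_i\in\R_D[x]\,,\quad a_i\in1+P_E\,,\quad v_1\ne0\,,
\]
in which each $a_i$ is one of the products $G^\alpha$.

Put $\Theta:=\theta^D$ and $e:=\deg v_1$.
Choose $u\in\R^n$ at which the leading form of $v_1$ is nonzero, so that the directional derivative $\partial_u^ev_1$ is a nonzero constant.
For $a\in\R_D[x]$ and $s\in\R$, define
\[
a^{[s]}:=\Theta^Da\Big(x+\frac{su}{\Theta}\Big)=\sum_{j=0}^D\frac{s^j}{j!}\,\Theta^{D-j}\partial_u^ja\ \in\R_{3D^2}[x]\,.
\]
Then $\sum_ia_i^{[s]}(v_i^{[s]})^2=0$.
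The difference $a_i^{[s]}-\Theta^Da_i$ lies in $\R_{2D^2}[x]$ and tends to $0$ with $s$.
In that space, $\Theta^D=\theta^{D^2}$ is an interior point of $\Sigma^2_{D^2}[x]$, since it has a positive diagonal Gram matrix.
Hence, for all small $s$,
\[
a_i^{[s]}=\tfrac12\Theta^D+\Theta^D(a_i-1)+\big(\tfrac12\Theta^D+a_i^{[s]}-\Theta^Da_i\big)\in\tfrac12+P_{2D^2}\,.
\]
Consequently $v_1^{[s]}$ belongs to
\[
W:=\{v\in\R_{3D^2}[x]\,:\,-v^2\in P_{5D^2}\}\,.
\]
This set is a linear space, because $-(v+v')^2=(v-v')^2-2v^2-2v'^2$.
So it contains the coefficient of $s^e$ in $v_1^{[s]}$, and thus $\Theta^{D-e}$.
Since $\Theta^{2(D-e)}-1\in\Sigma^2_{2D^2}[x]$, we conclude that $-1\in P_{5D^2}$.
Finally, $5D^2\le K(n,E)^3\le B(n,d,m)$.
\end{proof}

\section{Explicit degree bound for the representation on the Fritz John variety}\label{sec:main}
We can now prove the main result. Its last sentence is \cite[Theorem 1]{mai}.

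\begin{theorem}\label{theo:main}
Let $d\ge1$, and let $f,g_1,\dots,g_m\in\R_d[x]$ be such that $f\ge0$ on $S(g)$ and $f(C(g))$ is finite. Put
\begin{equation}\label{eq:w0}
w_0:=B(n,d,m+1)+d(d+1)(2d+1)^{n+m}\,.
\end{equation}
Then some $q\in P_{w_0}(g)[x]$ agrees with $f$ on $V(h_{\FJ})$.
In particular, $f-q$ vanishes on $V(h_{\FJ})$ for some $q\in P_w(g)[x,\bar\lambda]$, where
\[
w:=\tfrac12\,b(n+m+1,d+1,2m+n+3)+d\,c(n+m+1,d+1,n+m+1)\,.
\]
\end{theorem}
\begin{proof}
Let $T:=f(V(h_{\FJ}))$, and take $(x,\bar\lambda)\in V(h_{\FJ})$.
If $\lambda_0=0$, then $(\lambda_1,\dots,\lambda_m)$ is a nonzero vector in the kernel of the matrix defining $C(g)$, so $x\in C(g)$.
Otherwise let $J:=\{j\ge1:\lambda_j\ne0\}$.
Then $(x,(\lambda_j/\lambda_0)_{j\in J})$ is a critical point of the function
\[
(x,\kappa)\mapsto f(x)-\sum_{j\in J}\kappa_jg_j(x)
\]
on $\R^n\times\R^J$, with critical value $f(x)$.
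By Lemma \ref{lem:sard}, $T$ has measure zero, so it contains no interval.
Thus $f$ is constant on each connected component of $V(h_{\FJ})$, and Lemma \ref{lem:milnor} gives $|T|\le(d+1)(2d+1)^{n+m}$.

Choose $\eta>0$ with $T\cap[-\eta,0)=\emptyset$.
Since $S(g,-f-\eta)=\emptyset$, Theorem \ref{theo:pos} gives
\[
-1=p_0-(f+\eta)p_1\,,\qquad p_0,p_1\in P_{B(n,d,m+1)}(g)[x]\,.
\]
Write $\tau^\pm:=\max\{\pm\tau,0\}$.
By interpolation, there are real univariate polynomials $a_0,a_1,a_2$ of degree at most $|T|$ with
\[
a_0(\tau)^2=\tau^-\,,\qquad a_1(\tau)^2=-\tau^-(\tau+\eta)\,,\qquad a_2(\tau)^2=\tau^+\qquad(\tau\in T)\,,
\]
because all three right sides are non-negative. Set
\[
q:=a_0(f)^2p_0+a_1(f)^2p_1+a_2(f)^2\in P_{w_0}(g)[x]\,.
\]
Wherever $f=\tau\in T$, we have $q=-\tau^-+\tau^+=f$.

It remains to note that $w_0\le w$, by \eqref{eq:compare} with $k=n+m+1$ and $e=d+1$.
\end{proof}

\begin{remark}
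The construction of $q$ works for any finite set $T$.
The variants \cite[Theorems 3 and 5]{mai} therefore follow in the same way.
For squared multipliers, use Lemma \ref{lem:milnor} in degree $d+2$.
For the denominator $\lambda_0$, take for $T$ the values of $f$ on the Karush--Kuhn--Tucker variety, which needs no assumption on $C(g)$.
\end{remark}

\section{Convergence rate for polynomial optimization}\label{sec:rate}
For completeness, we deduce the rate of finite convergence in \cite[Theorem 6]{mai}, again without \cite{lpr}.
The last step is a device of Nie \cite{nie} that is also used in \cite{mai}.

Let $I_r$ be the set of sums $\sum_i\psi_ih_i$, where $h_i$ runs over the entries of $h_{\FJ}$, $\psi_i\in\R[x,\bar\lambda]$, and $\deg(\psi_ih_i)\le2r$.
The semidefinite relaxation of order $r$ has value
\[
\rho_r:=\sup\{\xi\in\R\,:\,f-\xi\in P_r(g)[x,\bar\lambda]+I_r\}\,.
\]

\begin{theorem}\label{theo:rate}
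Let $d\ge1$, and let $f,g_1,\dots,g_m\in\R_d[x]$ be such that $f$ attains its minimum $f^\star$ on $S(g)$ and $f(C(g))$ is finite.
With $w_0$ as in \eqref{eq:w0}, put $N:=B(n+m+2,4w_0+2,2)$ and $r_0:=(2w_0+1)N$.
Then $\rho_r=f^\star$ for all $r\ge r_0$.
This includes $r=b(n+m+1,2w,n+m+2)/2$ for every integer $w\ge w_0$.
\end{theorem}
\begin{proof}
A minimizer satisfies the Fritz John conditions \cite{john}, so it lifts to a point of $V(h_{\FJ})$.
Evaluation there gives $\rho_r\le f^\star$.

By Theorem \ref{theo:main}, $v:=f-f^\star-q$ vanishes on $V(h_{\FJ})$ for some $q\in P_{w_0}(g)[x]$.
We may assume $v\ne0$.
With a new variable $s$, the system $-\sum_ih_i^2\ge0$, $s^2v^2-1\ge0$ has no solution.
Take its certificate from Theorem \ref{theo:pos}, substitute $s=1/v$, and multiply by $v^{2N}$.
This gives $-v^{2N}\in\Sigma^2_{r_0}[x,\bar\lambda]+I_{r_0}$.
The univariate polynomial $1+t+t^{2N}$ is non-negative, hence a sum of squares.
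So for every $\varepsilon>0$,
\[
f-f^\star+\varepsilon=q+\varepsilon\Big(1+\frac v\varepsilon+\Big(\frac v\varepsilon\Big)^{2N}\Big)-\varepsilon^{1-2N}v^{2N}\in P_{r_0}(g)[x,\bar\lambda]+I_{r_0}\,.
\]
Thus $\rho_r=f^\star$ for $r\ge r_0$.
The last assertion follows from $2r_0\le N^2$ and \eqref{eq:compare} with $k=n+m+1$ and $e=2w$.
\end{proof}

\end{document}
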